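# ON THE LIMITS OF SCALAR PARABOLIC INCLUSIONS WITH VARYING TIME-DEPENDENT OBSTACLES AND COEFFICIENTS, WITH APPLICATIONS TO OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequences of solvable scalar parabolic inclusions of the subdifferential type, with Dirichlet conditions and uniformly monotone principal parts of growth $p\ge2$. The coefficients and the time-dependent obstacles need not converge, and no uniform regularity in time is assumed. The constraints must either admit the zero function or be lower obstacles lying under a fixed Lipschitz function that vanishes on the lateral boundary. We prove that a subsequence converges, for all bounded forcing terms and bounded $W^{1,p}$ initial values at once, to a well-posed problem
$$\partial_tu-\operatorname{div}A(t,z,Du)+\gamma(t,z,u^+)\mu\ni f.$$
Here $A$ is the G-limit of the principal parts, $\mu$ is a space-time measure, $\gamma$ is a maximal monotone graph, and $u^+$ is a trace of $u$ from the future, whose existence we establish. For convergent Lipschitz convex-valued perturbations we deduce Hausdorff convergence of the solution sets in $L^2$. We also obtain convergence of the values of a class of optimal control problems.

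## 1. INTRODUCTION

Let $Z\subseteq\mathbb R^N$ be a bounded Lipschitz domain, $T=[0,b]$, $H=L^2(Z)$ and $2\le p<\infty$. Our subject is the family of evolution inclusions
$$-\dot x(t)\in\partial\varphi(t,x(t),\lambda)+F(t,x(t),\lambda)\ \text{ a.e. on }T,\qquad x(0)=x_0(\lambda),\tag{1}$$
where
$$\varphi(t,x,\lambda)=\int_Z\Phi(t,z,Dx,\lambda)\,dz+\int_Zj(t,z,x,\lambda)\,dz\tag{2}$$
for $x\in W_0^{1,p}(Z)$, and $\varphi=+\infty$ elsewhere in $H$. The convex integrand $j$ may take the value $+\infty$, so it can describe moving obstacles and moving holes as well as absorption.

Papageorgiou [16] proved, for abstract potentials, that solution sets and optimal values depend continuously on $\lambda$. His two main assumptions on $\varphi$ are Mosco continuity in $\lambda$ and a regularity in $t$ which is uniform in $\lambda$. His distributed examples all have potentials of integral form, and he remarks that the obstacles may vary with $\lambda$ if they converge suitably. However, when obstacles or coefficients are to be designed or identified, a minimizing sequence need not satisfy either assumption. So one wants to know what becomes of (1) along an arbitrary sequence $\lambda_n$.

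We answer this question under uniform ellipticity of $\Phi$, solvability of each single problem, and a normalization of $j$ (hypotheses $H(\Phi)$, $H_s$ and $H(j)$ below). Along a subsequence, the solution operators converge to that of a problem
$$\partial_tu-\operatorname{div}A(t,z,Du)+\gamma(t,z,u^+)\,\mu\ni f\tag{3}$$
(Theorem 4.4). The operator $A$ does not depend on the obstacles. The extra term is local: it has no memory and does not involve $Du$. The measure $\mu$ may be singular and the solution may jump in time, so it matters that $\gamma$ is evaluated at the value $u^+$ just after the instant $t$.

Once the principal parts G-converge, convergence can be tested on constant data (Corollary 4.5). The form (3) cannot be narrowed. Every admissible measure $\mu$ (see Section 3), together with every locally $\mu$-integrable $\gamma$ which is continuous and nondecreasing in $u$ and vanishes at $u=0$, arises as a limit of semilinear equations (Theorem 4.7).

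For stationary problems the corresponding theory is classical. Extra terms were exhibited by Cioranescu-Murat [5]. The general form of limits of obstacle problems was found by De Giorgi-Dal Maso-Longo [10], Dal Maso-Longo [8], Dal Maso [6] and Attouch-Picard [1]. Operators and domains that vary together were treated by Dal Maso-Murat [9]. For parabolic equations, Calvo-Jurado-Casado-Díaz [3] allow arbitrary holes that do not move, and Sa Ngiamsunthorn [19] treats Mosco convergent time-independent constraints. A single irregular time-dependent obstacle is studied by Lindqvist-Parviainen [14] and Klimsiak [13]. We know of no earlier description of the limits of general sequences of time-dependent obstacles, even for the heat equation.

Since (3) is not a minimum problem, the integral representation of $\Gamma$-limits is not available. We pass to the limit in an inequality of Kato type and then read that inequality pointwise. This requires one-sided traces and a chain rule like that of Vol'pert [22], for functions which need not be of bounded variation. For linear equations, precise representatives were constructed by Pierre [18] through potential theory and by Klimsiak [13] through Markov processes; see [17] for nonlinear equations with measure data. Our construction is elementary and works for all $p\ge2$. We borrow the use of small truncations from Boccardo-Murat [2], and the idea of encoding a limit problem in a few special solutions from Dal Maso-Garroni [7].

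Section 3 constructs the traces and Section 4 contains the main results. Section 5 deals with solution sets and optimal control, and Section 6 with examples.

## 2. PRELIMINARIES

Put $Q=(0,b)\times Z$, $\widehat Q=(-1,b)\times Z$ and $X=L^p(T,W_0^{1,p}(Z))$. We write $\mathscr L$ for Lebesgue measure on $\widehat Q$ and identify $\ell\in L^1_{loc}$ with $\ell\mathscr L$. The operators $D$ and div act on $z$.

Fix $c_1,c_2>0$. Let $\mathcal M$ be the set of Carathéodory maps $A:Q\times\mathbb R^N\to\mathbb R^N$ with $A(t,z,0)=0$ such that $\tau=A(t,z,\xi)$, $\tau'=A(t,z,\xi')$ and $e=(\tau-\tau')\cdot(\xi-\xi')$ always satisfy
$$c_1|\xi-\xi'|^p\le e,\qquad|\tau-\tau'|\le c_2(\tau\cdot\xi+\tau'\cdot\xi')^{\frac{p-2}{2p}}e^{\frac12}.\tag{4}$$
For suitable constants this class contains weighted $p$-Laplacians and, if $p=2$, bounded uniformly elliptic matrices. Using (4) also with $(\xi',\tau')=(0,0)$, we get
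$$|\tau|\le C|\xi|^{p-1},\qquad|\tau-\tau'|\le C(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|.\tag{5}$$

A *datum* is a pair $d=(x_0,f)$ with $x_0\in W^{1,p}(Z)\cap L^\infty(Z)$ and $f\in L^\infty(Q)$. Given $A\in\mathcal M$, a datum $d$ and $u\in X\cap L^\infty(Q)$, we always set $u=x_0$, $A=0$ and $f=0$ for $t<0$. The *reaction* of $u$ is the distribution
$$\nu=f-\partial_tu+\operatorname{div}A(Du)\in\mathcal D'(\widehat Q).$$

We say that $w,\Sigma,\ell$ satisfy the *Kato inequality* if, for every convex $\eta\in C^\infty(\mathbb R)$ with $\eta(0)=\eta'(0)=0$,
$$\partial_t\eta(w)-\operatorname{div}(\eta'(w)\Sigma)+\eta''(w)\Sigma\cdot Dw\le\eta'(w)\ell\quad\text{in }\mathcal D'(\widehat Q).\tag{K}$$
Two functions $u,v$ with data $(x_0,f)$, $(y_0,f')$ are said to satisfy (K) if it holds for $w=u-v$, $\Sigma=A(Du)-A(Dv)$ and $\ell=f-f'$.

**Definition 2.1.** A *local evolution* with principal part $A\in\mathcal M$ is a map $U$ from the data into $X\cap L^\infty(Q)$ such that any two of its values satisfy (K) and the reaction of $U(0,0)$ is nonpositive. It is *normalized* if $U(0,0)=0$. A family of local evolutions is *bounded* if the functions $U(0,0)$ are bounded in $X\cap L^\infty(Q)$. We write $U_n\to U$ if $U_n(d)\to U(d)$ in $L^2(Q)$ for every datum.

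**Lemma 2.2.** *If $u,v\in X\cap L^\infty(Q)$, with reactions $\nu,\nu'$, satisfy (K), then for almost all $t$*
$$\tfrac12\|w(t)\|_2^2+c_1\int_0^t\|Dw\|_p^p\le\tfrac12\|x_0-y_0\|_2^2+\int_0^t(\ell,w),\tag{6}$$
$$\|w(t)\|_q\le\|x_0-y_0\|_q+\int_0^t\|\ell\|_q,\qquad q=1,2,\infty.\tag{7}$$
*Moreover $\nu-\nu'$ is a Radon measure, locally bounded in terms of $\|\ell\|_1$ and the norms of $u,v$ in $X\cap L^\infty(\widehat Q)$. If $x_0\ge y_0$ and $f\ge f'$, then $u\ge v$ and $\nu\ge\nu'$.*

*Proof.* Take cutoffs $\chi_k\in C_c^\infty(Z)$, equal to $1$ where $\operatorname{dist}(z,\partial Z)>1/k$, with $|D\chi_k|\le C/\operatorname{dist}(z,\partial Z)$. By Hardy's inequality, $\eta'(w)\Sigma\cdot D\chi_k\to0$ in $L^1$. So (K) may be tested with functions of $t$ alone. The choices $\eta(r)=r^q$, $q$ even, and smooth approximations of $|r|$ give (6) and (7). An $\eta$ vanishing exactly on $[0,\infty)$ gives $u\ge v$ for ordered data.

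Now drop the nonnegative third term in (K), and let $\eta$ tend to $r\vee0$ and to $-(r\wedge0)$. We obtain
$$m_1:=1_{\{w>0\}}\ell-\partial_t(w\vee0)+\operatorname{div}(1_{\{w>0\}}\Sigma)\ge0,$$
$$m_2:=1_{\{w<0\}}\ell-\partial_t(w\wedge0)+\operatorname{div}(1_{\{w<0\}}\Sigma)\le0.$$
Hence $m_1,m_2$ are measures with the stated local bounds. Since $\Sigma=0$ a.e. on $\{w=0\}$, we have $\nu-\nu'=m_1+m_2+1_{\{w=0\}}\ell$. For ordered data, $m_2=0$ and $\ell\ge0$. □

Thus, for a bounded family and data bounded in $L^\infty$, the solutions are bounded in $X\cap L^\infty$ and their reactions are locally bounded measures. By (7), convergence of local evolutions need only be checked on a countable $L^2$-dense set of data. In particular it is metrizable.

Our hypotheses on (2) are the following. The parameter ranges over a set $E$ without any topology.

**$H(\Phi)$:** $\Phi$ is measurable in $(t,z)$ and $C^1$ in $\xi$, $\Phi(t,z,0,\lambda)=0$, and $A_\lambda=D_\xi\Phi(\cdot,\lambda)\in\mathcal M$, with (4) valid for every $t\in T$.

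**$H(j)$:** $j(\cdot,\lambda)$ is a normal convex integrand with values in $[0,+\infty]$, and one of the following holds:

1. $j(t,z,0,\lambda)=0$;
2. $j(t,z,\cdot,\lambda)$ is nonincreasing and $j(t,z,\theta(t,z),\lambda)=0$, where $\theta\ge0$ is a Lipschitz function, independent of $\lambda$, that vanishes on $T\times\partial Z$.

**$H_s$:** for each $\lambda$, each $f\in L^2(T,H)$ and each initial value in $C_\lambda=\overline{\operatorname{dom}\varphi(0,\cdot,\lambda)}$, the inclusion $\dot x+\partial\varphi(t,x,\lambda)\ni f$ has a strong solution, that is, one in $C(T,H)$ which is locally absolutely continuous on $(0,b)$.

*Remark.* By Kenmochi [12] and Yotsutani [23], $H_s$ holds if for all $s,t\in T$ and $x\in\operatorname{dom}\varphi(t,\cdot,\lambda)$ there is $\hat x$ with
$$\|\hat x-x\|\le C|t-s|,\qquad\varphi(s,\hat x,\lambda)\le\varphi(t,x,\lambda)+C|t-s|(1+\varphi(t,x,\lambda)).\tag{8}$$
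The constant $C$ may depend on $\lambda$ in any way.

Let $P$ be the metric projection on $C_\lambda$, and let $U_\lambda(x_0,f)$ be the strong solution starting from $Px_0$.

**Proposition 2.3.** *If hypotheses $H(\Phi)$, $H(j)$ and $H_s$ hold, then $\{U_\lambda\}_{\lambda\in E}$ is a bounded family of local evolutions with principal parts $A_\lambda$.*

*Proof.* Testing the subdifferential inequality with $0$, respectively $\theta$, bounds the solutions in $X$, uniformly in $\lambda$. Let $u,v$ be two solutions and $w=u-v$. If $\vartheta=\chi w$ with $0\le\chi\le1$, convexity gives
$$j(u-\vartheta)+j(v+\vartheta)\le j(u)+j(v).$$
Test the two subdifferential inequalities with $u-\varepsilon\vartheta$ and $v+\varepsilon\vartheta$, add, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. For almost all $t$ we get
$$(\dot w,\vartheta)+\int_Z\Sigma\cdot D\vartheta\le(\ell,\vartheta)\tag{9}$$
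whenever $\vartheta=\chi w\in W_0^{1,p}(Z)$ with $\chi\ge0$ bounded.

The same convexity inequality shows that $x-\chi(x-y)\in C_\lambda$ for $x,y\in C_\lambda$, first for smooth and then for measurable $0\le\chi\le1$. Insert these points in the variational inequalities for $Px_0$ and $Py_0$ and add. It follows that $Px_0-Py_0$ lies pointwise between $0$ and $x_0-y_0$. So $\eta(w)$ can only jump down at $t=0$.

Let $M(t)=\|x_0-y_0\|_\infty+t\|\ell\|_\infty$. Taking $\vartheta=(w-M(t))\vee0$ in (9), and then exchanging $u$ and $v$, shows that $|w|\le M(t)$. Now $\vartheta=\zeta\eta'(w)$, with $0\le\zeta\in C_c^\infty(\widehat Q)$, gives (K).

Under $H(j)(1)$ we have $U_\lambda(0,0)=0$. Under $H(j)(2)$, put $M=\max\theta$. The value $j(x)$ does not grow if we increase $x$ or replace it by $x\wedge M$. Hence $0\le P0\le M$, and $u=U_\lambda(0,0)$ has nonpositive reaction. Testing with $u\vee0$ and $u\wedge M$ gives $0\le u\le M$. □

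## 3. ONE-SIDED TRACES

We call $(u,\sigma,\nu)$ a *triple* if $u\in L^\infty$, $Du\in L^p_{loc}$, $\sigma\in L^{p'}_{loc}$, $\nu$ is a signed Radon measure, and
$$\partial_tu=\operatorname{div}\sigma+\nu.$$
The underlying open set is $\widehat Q$ unless stated otherwise. We write $\nu=\nu^a+\nu^s$ for the Lebesgue decomposition with respect to $\mathscr L$.

**Lemma 3.1.** *If $(u_i,\sigma_i,\nu_i)$, $1\le i\le k$, are triples, $u=(u_i)$ and $\Psi\in C^2(\mathbb R^k)$, then*
$$m[\Psi(u)]:=\partial_t\Psi(u)-\operatorname{div}\sum_i\Psi_i(u)\sigma_i+\sum_{i,l}\Psi_{il}(u)\,\sigma_i\cdot Du_l$$
*is a measure. Its variation is at most $\sum_i\sup|\Psi_i|\,|\nu_i|$, the suprema being taken on a box containing the range of $u$. Its absolutely continuous part is $\sum_i\Psi_i(u)\nu_i^a$.*

*Proof.* For the mollified triples this expression equals $\sum_i\Psi_i(\rho_\varepsilon*u)\,\rho_\varepsilon*\nu_i$. Let $\varepsilon\to0$, treating $\nu_i^a$ and $\nu_i^s$ separately. □

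Put
$$M_\delta^+u(t)=\frac1\delta\int_t^{t+\delta}u,\qquad M_\delta^-u(t)=\frac1\delta\int_{t-\delta}^tu,\qquad\Delta_\delta u(t)=u(t+\delta)-u(t).$$

**Theorem 3.2.** *If $(u,\sigma,\nu)$ and $(v,\tau,\kappa)$ are triples, then the traces*
$$u^\pm=\lim_{\delta\to0}\lim_{\varepsilon\to0}\rho_\varepsilon*M_\delta^\pm u$$
*exist in $L^2_{loc}(|\kappa|+\mathscr L)$. They have the following properties:*

(a) $(u^+-u^-)\nu\ge0$.

(b) $m[uv]=u^-\kappa+v^+\nu$.

(c) *For $\eta\in C^2(\mathbb R)$ we have $\eta(u)^\pm=\eta(u^\pm)$ $(|\nu|+\mathscr L)$-a.e., and*
$$m[\eta(u)]=\Big(\int_0^1\eta'\big(u^-+r(u^+-u^-)\big)\,dr\Big)\nu.$$

*Proof.* With respect to $\mathscr L$ both traces exist and equal $u$. So only the singular parts need attention.

*Step 1: the inner limit.* Let $\phi=M_\delta^\pm u$ and $\phi_\varepsilon=\rho_\varepsilon*\phi$. The functions $\psi=(\phi_\varepsilon-\phi_{\varepsilon'})^2$ are uniformly bounded. As $\varepsilon,\varepsilon'\to0$, we have $\psi,D\psi\to0$ in $L^p_{loc}$ and $\partial_t\psi\to0$ in $L^1_{loc}$. So for $\zeta\in C_c^\infty$,
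$$\int\zeta\psi\,d\kappa=-\int v\,\partial_t(\zeta\psi)+\int\tau\cdot D(\zeta\psi)\to0.$$
By the density of $C_c^\infty$ in $L^1(|\kappa|)$, we may replace $\kappa$ by $|\kappa|$ on the left. Thus $\phi_\varepsilon$ converges in $L^2_{loc}(|\kappa|)$. We denote the limit again by $M_\delta^\pm u$.

Test the equation of $v$ with $\zeta\phi_\varepsilon$, let $\varepsilon\to0$, and shift the time variable in the term containing $\partial_t\phi$. As $\delta\to0$, this gives
$$\frac1\delta\int\zeta u\,\Delta_\delta v=\int\zeta M_\delta^-u\,d\kappa-\int\tau\cdot D(\zeta u)+o(1).\tag{10}$$
The same formula holds with $u(\cdot+\delta)$ on the left and $M_\delta^+u$ on the right. Now $\Delta_\delta(uv)=u\Delta_\delta v+v(\cdot+\delta)\Delta_\delta u$. Hence (b) holds with the traces replaced by any weak* limits of the averages along a common sequence $\delta\to0$.

*Step 2: the outer limit with respect to $|\nu|$.* By Lemma 3.1, $u^k$ belongs to a triple with flux $ku^{k-1}\sigma$, whose measure has singular part $d_k\nu^s$ for a bounded function $d_k$. Here $d_1=1$. From any sequence $\delta\to0$ extract a subsequence along which $M_\delta^\pm(u^k)\to a_k^\pm$ weakly* in $L^\infty(|\nu^s|)$ for all $k$. By Step 1,
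$$d_{i+k}=a_i^-d_k+a_k^+d_i\qquad|\nu^s|\text{-a.e.}\tag{11}$$

Put $x=a_1^-$, $y=a_1^+$ and $\beta=a_2^--x^2$. By Jensen's inequality $\beta\ge0$. From (11) we have $d_2=x+y$. The two expressions for $d_3$ give
$$a_2^+=y^2+\beta,\qquad d_3=x^2+xy+y^2+\beta.$$
Next, $d_4=(a_2^-+a_2^+)d_2=a_3^-+yd_3$, and so
$$a_3^-=x^3+\beta(2x+y).$$

Apply (10) to both terms on the right of
$$0\le u^2(\Delta_\delta u)^2=u^2\Delta_\delta(u^2)-2u^3\Delta_\delta u.$$
The terms containing $D\zeta$ cancel, and the limit is a nonnegative measure. Its singular part is
$$(a_2^-d_2-2a_3^-)\nu^s=\big((y-x)(x^2-\beta)-4\beta x\big)\nu^s\ge0.$$

We may subtract any rational constant from $u$. This shifts $x$ and leaves $y-x$ and $\beta$ unchanged. So, with $\epsilon=d\nu^s/d|\nu^s|$, at almost every point we have
$$\epsilon\big((y-x)(\xi^2-\beta)-4\beta\xi\big)\ge0\qquad\text{for all }\xi\in\mathbb R.$$
Large $\xi$ gives $\epsilon(y-x)\ge0$. If $y\ne x$, then $\xi=0$ gives $\beta=0$. If $y=x$, then $\xi=\pm1$ gives $\beta=0$.

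Thus $a_2^\pm=(a_1^\pm)^2$. Since $(M_\delta^\pm u)^2\le M_\delta^\pm(u^2)$, the averages converge strongly. Finally,
$$x+y=d_2,\qquad(y-x)^2=4d_3-3d_2^2,\qquad\epsilon(y-x)\ge0$$
determine $x$ and $y$ independently of the subsequence. So $u^\pm$ exist with respect to $|\nu|$, and (a) holds.

*Step 3: conclusion.* Let $\Lambda=|\nu|+|\kappa|$. By Step 2, the averages of $u$ converge locally in $\Lambda$-measure on $\{d\nu/d\Lambda\ne0\}$. On the complement, $\kappa$ and $\nu+\kappa$ have nonzero density. So there the averages of $v$ and of $u+v$ converge, and hence so do those of $u$. This proves the existence of the traces, and (b).

For rational $\alpha$ in a bounded interval, average the inequality
$$|\eta(u)-\eta(\alpha)-\eta'(\alpha)(u-\alpha)|\le C(u-\alpha)^2,$$
use $\beta=0$, and let $\alpha$ tend to $u^\pm$ pointwise. This gives $\eta(u)^\pm=\eta(u^\pm)$. Now (11) reads $d_{k+1}=x^k+yd_k$, which proves the formula in (c) for polynomials. The general case follows by approximation in $C^2$. □

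Traces are linear and order preserving, and they commute with multiplication by smooth functions. Being limits in measure, they are consistent under changes of the reference measure.

**Corollary 3.3.** *If $(w,\Sigma,\ell-R)$ is a triple and $\ell\in L^1_{loc}$, then (K) holds if and only if $w^+R\ge0$.*

*Proof.* By Theorem 3.2(c), (K) says that $\bar\eta R\ge0$, where $\bar\eta$ is the mean of $\eta'$ between $w^-$ and $w^+$. Consider the set where $dR/d|R|=1$. There $w^-\ge w^+$ by (a). If $w^+\ge0$, then $\bar\eta\ge0$ for every $\eta$. If $w^+<0$, then $\bar\eta<0$ for an $\eta$ which vanishes exactly on $[0,\infty)$. The set where $dR/d|R|=-1$ is treated symmetrically. □

We can now give a meaning to (3). A measure $\mu\ge0$ on $\widehat Q$ is *admissible* if it vanishes on $\{t<0\}$ and is the third member of some triple. Examples are $1_Q\mathscr L$ and $\delta_{t_0}\otimes dz$ with $0\le t_0<b$. Let $\gamma(t,z,\cdot)$ be monotone graphs in $\mathbb R^2$. A function $u\in X\cap L^\infty(Q)$ *solves the relaxed problem* $(A,\mu,\gamma)$ with datum $d$ if its reaction equals $g\mu$, where
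$$g\in L^1_{loc}(\mu),\qquad g(t,z)\in\gamma(t,z,u^+(t,z))\quad\mu\text{-a.e.}$$
By Corollary 3.3, any two solutions satisfy (K). So by (7), *there is at most one solution for each datum.*

## 4. THE GENERAL FORM OF THE LIMIT PROBLEM

We begin with a div-curl lemma that tolerates measures.

**Lemma 4.1.** *Let $(w_n,\Sigma_n,\kappa_n)$ be triples on $Q$. Suppose that $w_n$ is bounded in $L^\infty$, $w_n\rightharpoonup w$ in $X$, $\Sigma_n\rightharpoonup\Sigma$ in $L^{p'}$, and $\kappa_n$ is locally bounded. Then $w_n\to w$ in $L^q(Q)$ for $q<\infty$. Moreover there are $\chi_n:Q\to[0,1]$, tending to $1$ in measure, such that for every $G\in C^2(\mathbb R)$*
$$\chi_nG(w_n)\Sigma_n\cdot Dw_n\to G(w)\Sigma\cdot Dw\quad\text{in }\mathcal D'(Q).$$

*Proof.* The strong convergence follows from the Aubin-Lions-Simon theorem [20] and the uniform bound. The pair $w,\Sigma$ also belongs to a triple. Put $y_n=w_n-w$.

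Choose a continuous $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $k>0$ define $\Theta$ by $\Theta''=\chi(\cdot/k)$ and $\Theta(0)=\Theta'(0)=0$. On bounded sets $|\Theta|+|\Theta'|\le Ck$. Apply Lemma 3.1 to $\Theta(y_n)G(w)$. All terms but one contain a factor $\Theta$ or $\Theta'$, so for $\zeta\in C_c^\infty(Q)$,
$$\Big|\int\zeta\,\chi(y_n/k)\,G(w)(\Sigma_n-\Sigma)\cdot Dy_n\Big|\le C(\zeta,G)\,k.$$

Take $k_n\to0$ so slowly that $y_n/k_n\to0$ in measure, and put $\chi_n=\chi(y_n/k_n)$. Expand the product. The three terms other than $\Sigma_n\cdot Dw_n$ pass to the limit, since each has at most one weakly convergent factor. Finally, $|G(w_n)-G(w)|\le Ck_n$ where $\chi_n\ne0$. □

Let $A_n\in\mathcal M$. Call $v_n$ a *test sequence* if it is bounded in $L^\infty(Q)$, $v_n\rightharpoonup v$ in $X$, $A_n(Dv_n)\rightharpoonup\tau$ in $L^{p'}$, and $\partial_tv_n-\operatorname{div}A_n(Dv_n)$ are locally bounded measures on $Q$. We then call $(Dv,\tau)$ a *limit pair*. We write $A_n\xrightarrow{G}A$ if all limit pairs, along all subsequences, satisfy $\tau=A(Dv)$.

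G-compactness for equations without measures is known (see [4], [21]). We need the following version.

**Proposition 4.2.** *Every sequence in $\mathcal M$ has a subsequence which G-converges to some $A\in\mathcal M$.*

*Proof.* First we show that two limit pairs $(\xi,\tau)$, $(\xi',\tau')$ along a common subsequence satisfy (4) almost everywhere. Apply Lemma 4.1 with $G=1$ to the two test sequences and to their difference, and multiply the three cutoffs. Since the three energy densities are nonnegative, weak lower semicontinuity and Hölder's inequality give, for $0\le\zeta\in C_c^\infty(Q)$,
$$c_1\int\zeta|\xi-\xi'|^p\le\int\zeta e,$$
$$\int\zeta|\tau-\tau'|^{p'}\le c_2^{p'}\Big(\int\zeta(\tau\cdot\xi+\tau'\cdot\xi')\Big)^{1-p'/2}\Big(\int\zeta e\Big)^{p'/2}.$$
At Lebesgue points this is (4). Since $(0,0)$ is a limit pair, (5) holds too.

Choose a countable set of functions $\phi\in C_c^\infty(Q)$ such that, for each $\xi\in\mathbb Q^N$ and each compact subset of $Q$, one of them has $D\phi=\xi$ on that subset. For such a $\phi$ and $k\in\mathbb N$, solve (see [15])
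$$\partial_tv_n-\operatorname{div}A_n(Dv_n)+k(v_n-\phi)=0,\qquad v_n\in X,\quad v_n(0)=0.$$
Then $|v_n|\le\|\phi\|_\infty$. Along one diagonal subsequence all these are test sequences. Denote the limit pairs by $(Dv^k,\tau^k)$.

Testing the limit equation with $v^k-\phi$ gives
$$k\|v^k-\phi\|_2^2+\int\tau^k\cdot D(v^k-\phi)\le\|\partial_t\phi\|_2\|v^k-\phi\|_2.$$
By (4) and (5), it follows that $v^k\rightharpoonup\phi$ in $X$ and $\limsup_k\int\tau^k\cdot D(v^k-\phi)\le0$. We may assume that $\tau^k\rightharpoonup\tau^\phi$. Integrate the first inequality of (4) for the indices $k,l$, and let $l\to\infty$. We get
$$c_1\|D(v^k-\phi)\|_p^p\le\int(\tau^k-\tau^\phi)\cdot D(v^k-\phi).$$
So $Dv^k\to D\phi$ strongly, and then $\tau^k\to\tau^\phi$ strongly by (5).

Consequently the pairs $(D\phi,\tau^\phi)$ satisfy (4) and (5) with each other and with every limit pair. For rational $\xi$, put $A(t,z,\xi)=\tau^\phi(t,z)$ where $D\phi(t,z)=\xi$. By (5) this is well defined and extends by continuity to some $A\in\mathcal M$. Again by (5), every limit pair satisfies $\tau=A(Dv)$. □

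*Remark.* Only equations without constraints enter the construction of $A$. So $A$ is the usual parabolic G-limit. In particular, a constant sequence converges to its own value.

**Theorem 4.3.** *Every local evolution $U$ with principal part $A$ is the solution operator of a relaxed problem $(A,\mu,\gamma)$, with $\mu$ admissible and $\gamma$ a measurable family of maximal monotone graphs. Moreover $U$ is determined by $A$ and the functions $U(s,s)$, $s\in\mathbb Q$, which correspond to constant data.*

*Proof.* Let $w_s=U(s,s)$ and let $\nu_s$ be its reaction. By Lemma 2.2 both are nondecreasing in $s$, and $|w_s-w_{s'}|\le(1+b)|s-s'|$. Each $\nu_s$ is the measure of the triple $(s(t\vee0)-w_s,-A(Dw_s),\nu_s)$. Hence, for sufficiently small weights $\alpha_s>0$,
$$\mu=-\nu_0+\sum_{s\in\mathbb Q}\alpha_s\operatorname{sgn}(s)(\nu_s-\nu_0)$$
is admissible. All terms of this sum are nonnegative, so $\nu_s=g_s\mu$ for some $g_s\in L^1_{loc}(\mu)$.

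Put $r_s=w_s^+$. At $\mu$-almost every point, $r_s$ and $g_s$ are nondecreasing in $s$, and $r_s$ is Lipschitz in $s$. So the closure $I$ of $\{r_s:s\in\mathbb Q\}$ is an interval. At such a point define
$$\gamma(r)=\{g\in\mathbb R:(r-r_s)(g-g_s)\ge0\text{ for all }s\in\mathbb Q\}\quad\text{for }r\in I,\tag{12}$$
and $\gamma(r)=\varnothing$ for $r\notin I$. This depends measurably on the point.

The graph is monotone, because some $r_s$ lies strictly between any two points of $I$. It contains all the points $(r_s,g_s)$. To prove maximality, let $(r,g)$ be monotonically related to it. If $r\in I$, then $g\in\gamma(r)$ by definition. If $r>\sup I$, then $g\ge g_s$ for all $s$. So $g+1\in\gamma(\sup I)$, contradicting the monotone relation. The case $r<\inf I$ is symmetric.

Now let $u=U(d)$, with reaction $\nu$. For large $s$ the datum $d$ lies between $(-s,-s)$ and $(s,s)$. Hence $w_{-s}\le u\le w_s$ and $\nu_{-s}\le\nu\le\nu_s$. So $u^+\in I$ and $\nu=g\mu$. Corollary 3.3 gives $(u^+-r_s)(g-g_s)\ge0$ for every rational $s$, which means that $g\in\gamma(u^+)$.

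The last assertion follows from uniqueness for the relaxed problem, since $\mu$ and $\gamma$ were built from $A$ and the $w_s$ alone. □

We come to the main result.

**Theorem 4.4.** *Let $U_n$ be a bounded sequence of local evolutions with principal parts $A_n\in\mathcal M$. Then there are a subsequence with $A_n\xrightarrow{G}A\in\mathcal M$, an admissible measure $\mu$ and maximal monotone graphs $\gamma(t,z,\cdot)$ with the following property. For every datum $d$, the relaxed problem $(A,\mu,\gamma)$ has a unique solution $u=U(d)$, and $u_n=U_n(d)$ satisfies*
$$u_n\to u\ \text{ in }L^q(Q)\ (q<\infty),\qquad u_n\rightharpoonup u\ \text{ in }X,\qquad A_n(Du_n)\rightharpoonup A(Du)\ \text{ in }L^{p'}.$$
*The map $U$ is again a local evolution. In particular, if $H(\Phi)$, $H(j)$ and $H_s$ hold, all this applies to $U_{\lambda_n}$ for every sequence $\lambda_n$ in $E$.*

*Proof.* By Proposition 4.2 we may assume that $A_n\xrightarrow{G}A$. By Lemma 2.2, for each datum, every subsequence of $U_n(d)$ contains a test sequence. Lemma 4.1, a diagonal argument and (7) give a subsequence along which $U_n(d)$ converges in $L^2(Q)$ for all data. Call the limit $U(d)$. The other convergences follow from the bounds and from the definition of G-convergence. The reactions converge as distributions, so that of $U(0,0)$ is nonpositive.

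It remains to pass to the limit in (K), written for the differences $w_n,\Sigma_n$ that correspond to two data. Only the third term is not immediate. Since $\eta''(w_n)\Sigma_n\cdot Dw_n\ge0$, Lemma 4.1 with $G=\eta''$ gives
$$\liminf\int\zeta\,\eta''(w_n)\Sigma_n\cdot Dw_n\ge\int\zeta\,\eta''(w)\Sigma\cdot Dw$$
for $0\le\zeta\in C_c^\infty(Q)$. The integrands vanish for $t<0$, so by monotone approximation this also holds for $0\le\zeta\in C_c^\infty(\widehat Q)$. Thus $U$ is a local evolution, and Theorem 4.3 applies. □

**Corollary 4.5.** *If $U_n$ is bounded and $A_n\xrightarrow{G}A$, then $U_n$ converges if and only if $U_n(s,s)$ converges in $L^2(Q)$ for every $s\in\mathbb Q$.*

*Proof.* If the $U_n(s,s)$ converge, then by Theorem 4.3 all the subsequential limits given by Theorem 4.4 coincide. The converse is immediate. □

We turn to the question of which relaxed problems occur. A *semilinear evolution* is the solution operator of
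$$\partial_tu-\operatorname{div}A(Du)+\gamma(t,z,u)=f,\qquad u\in X,\quad u(0)=x_0,$$
where $\gamma$ is bounded and measurable, is Lipschitz and nondecreasing in $u$, and $\gamma(t,z,0)=0$. By monotone operator theory [15] and the maximum principle, it is a normalized local evolution. In the rest of this section $A\in\mathcal M$ is fixed.

**Lemma 4.6.** *Let $(w_s,\tau_s,\ell_s-\nu_s)$, $s\in\mathbb Q$, be triples with $\ell_s\in L^1_{loc}$. Suppose that $w_s$ and $\nu_s$ are nondecreasing in $s$ and vanish for $s=0$, and that $\nu_s=0$ on $\{t<0\}$. Then there is a limit $U$ of semilinear evolutions such that, for every datum, $u=U(d)$ and its reaction $\nu$ satisfy*
$$(u^+-w_s^+)(\nu-\nu_s)\ge0\qquad\text{for all }s\in\mathbb Q.$$

*Proof.* Take open sets $O_n\Subset\widehat Q$ increasing to $\widehat Q$, and finite sets $\mathbb Q_n\ni0$ increasing to $\mathbb Q$. Take mollifiers $\rho_n$ with sufficiently small supports contained in $\{t>0\}$. On $O_n$ put
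$$y_s^n=\rho_n*w_s+s/n,\qquad g_s^n=\rho_n*\nu_s.$$
Let $\gamma_n(t,z,\cdot)$ interpolate affinely the points $(y_s^n,g_s^n)$, $s\in\mathbb Q_n$, and be constant beyond the extreme ones. Put $\gamma_n=0$ outside $O_n$. Then $\gamma_n$ vanishes for $t\le0$ and defines a semilinear evolution $U_n$. By Theorem 4.4 we may assume that $U_n\to U$.

Let $u_n=U_n(d)$. On $O_n$, for $s\in\mathbb Q_n$, we have
$$\partial_ty_s^n=\operatorname{div}(\rho_n*\tau_s)+\rho_n*\ell_s-\gamma_n(y_s^n).$$
Since $\gamma_n$ is monotone, Lemma 3.1 shows that (K) holds there for $u_n-y_s^n$, $A(Du_n)-\rho_n*\tau_s$ and $f-\rho_n*\ell_s$.

All the mollified terms converge strongly. The only product of two weakly convergent factors is
$$A(Du_n)\cdot Du_n\ge A(Du)\cdot(Du_n-Du)+A(Du_n)\cdot Du,$$
and the right side tends weakly in $L^1$ to $A(Du)\cdot Du$. Its weight $\eta''(u_n-y_s^n)$ is nonnegative and converges boundedly in measure. So (K) holds for $u-w_s$, $A(Du)-\tau_s$ and $f-\ell_s$. Now apply Corollary 3.3. □

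**Theorem 4.7.** (a) *The normalized local evolutions with principal part $A$ are exactly the limits of semilinear evolutions with principal part $A$.*

(b) *Let $\mu$ be admissible. Let $\gamma(t,z,r)$ be a real Borel function, continuous and nondecreasing in $r$, with $\gamma(\cdot,0)=0$ and $\gamma(\cdot,r)\in L^1_{loc}(\mu)$ for all $r$. Then $(A,\mu,\gamma)$ is uniquely solvable for every datum, and its solution operator is such a limit.*

*Proof.* (a) By Theorem 4.4, such limits are normalized local evolutions. Conversely, given a normalized $U'$, apply Lemma 4.6 to $w_s=U'(s,s)$ and their reactions. By Corollary 3.3, the functions $U(s,s)$ and $w_s$ satisfy (K) with equal data, so they coincide. Hence $U=U'$ by Theorem 4.3.

(b) Only existence has to be proved; the rest follows from Corollary 3.3 and (a). Give the set of such functions $\gamma$ the topology of the seminorms
$$\int_K\sup_{|r|\le M}|\gamma(\cdot,r)|\,d\mu,\qquad K\subseteq\widehat Q\text{ compact},\quad M>0.$$
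We show that the $\gamma$ for which the problem is always solvable form a dense and closed set. Let $(\pi,\tau,\mu)$ be a triple.

*Density.* Interpolate $\gamma$ in $r$ on a fine grid, approximate the increments in $L^1_{loc}(\mu)$ by nonnegative test functions, and smooth in $r$ keeping the value $0$ at $r=0$. This reduces us to a smooth bounded $\gamma$ with $0\le\partial_r\gamma\le L$.

Choose a smooth $\omega:\mathbb R\to\mathbb R$ with $0\le\omega'\le1$, $\omega\ge-1/(2L)$, and $\omega(r)=r$ for $r\ge-1/(4L)$. For a smooth bounded function $a(t,z)$, put
$$w_s=s+\omega(a-\pi)\,\gamma(\cdot,s).$$
Then $w_0=0$ and $\partial_sw_s\ge\frac12$. By Theorem 3.2(c), $w_s$ belongs to a triple as in Lemma 4.6, with
$$\nu_s=c\,\gamma(\cdot,s)\mu,\qquad w_s^+=s+\omega(a-\pi^+)\gamma(\cdot,s).$$
Here $c\in[0,1]$ is the mean of $\omega'$ between $a-\pi^+$ and $a-\pi^-$.

Let $U$ be given by Lemma 4.6, and let $u=U(d)$ have reaction $\nu$. For large $s$ we have $w_{-s}+1\le u\le w_s-1$, so $\nu_{-s}\le\nu\le\nu_s$. The inequalities of the lemma now force $\nu=\tilde\gamma(u^+)\mu$, where $\tilde\gamma$ is the continuous function defined by $\tilde\gamma(w_s^+)=c\,\gamma(s)$. So $(A,\mu,\tilde\gamma)$ is always solvable, and
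$$|\tilde\gamma-\gamma|\le\big(1-c+L|\omega(a-\pi^+)|\big)\sup|\gamma|.$$
Since $\pi^-\le\pi^+$, we have $c=1$ wherever $a-\pi^+\ge-1/(4L)$. Letting $a\to\pi^+$ boundedly and $\mu$-almost everywhere, we get $\tilde\gamma\to\gamma$.

*Closedness.* Let $\gamma_n\to\gamma$, where the problems $(A,\mu,\gamma_n)$ have solution operators $U_n$. We may assume that $U_n\to U$. Fix a datum and put $u_n=U_n(d)$, $u=U(d)$ and $w_n=u_n-u$. The densities $g_n=\gamma_n(u_n^+)$ are locally uniformly integrable. So $g_n\rightharpoonup g$ in $L^1_{loc}(\mu)$, where $g\mu$ is the reaction of $u$.

With $\Sigma_n=A(Du_n)-A(Du)$, we have the triples $(w_n,\Sigma_n,(g-g_n)\mu)$. By Theorem 3.2,
$$m[\pi w_n]=\big(\pi^-(g-g_n)+w_n^+\big)\mu,\qquad m[\tfrac12w_n^2]\le w_n^+(g-g_n)\mu.$$
From the definition of $m$, we have $m[\pi w_n]\to0$ in $\mathcal D'$. Also $m[\frac12w_n^2]$ is the sum of $\Sigma_n\cdot Dw_n\ge0$ and a distribution tending to $0$. Hence $w_n^+\to0$ weakly* in $L^\infty(\mu)$, and
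$$\limsup\int\zeta w_n^+(g_n-g)\,d\mu\le0\qquad\text{for }0\le\zeta\in C_c^\infty(\widehat Q).$$

For $v\in L^\infty(\mu)$, monotonicity gives $\int\zeta(u_n^+-v)(g_n-\gamma_n(v))\,d\mu\ge0$. Passing to the limit, we obtain $\int\zeta(u^+-v)(g-\gamma(v))\,d\mu\ge0$. Take $v=u^+\pm\varepsilon$ and let $\varepsilon\downarrow0$. This gives $g=\gamma(u^+)$. □

## 5. SENSITIVITY ANALYSIS OF OPTIMAL CONTROL PROBLEMS

By (6) and (7), a local evolution extends by continuity to all data in $H\times L^2(T,H)$. It takes values in $X\cap L^\infty(T,H)$, and the estimates persist. For such data, solutions of the relaxed problem are understood through this extension.

Throughout this section, $U_n$ is a bounded sequence of local evolutions with $U_n\to U$, and $x_0^n\to x_0$ in $H$.

**Lemma 5.1.** *If $f_n\rightharpoonup f$ in $L^2(Q)$, then $U_n(x_0^n,f_n)\to U(x_0,f)$ in $L^2(Q)$.*

*Proof.* By (7) we may assume that $x_0^n=x_0\in W^{1,p}(Z)\cap L^\infty(Z)$. Let $f_n^M$ be the truncation of $f_n$ at the levels $\pm M$. For fixed $M$, the sequence $U_n(x_0,f_n^M)$ is relatively compact in $L^1(Q)$ by Lemma 4.1. Since $\|f_n-f_n^M\|_1\le C/M$, (7) shows that $U_n(x_0,f_n)$ is also relatively compact in $L^1(Q)$. It is bounded in $X\cap L^\infty(T,H)\subseteq L^{p(N+2)/N}(Q)$, so it is relatively compact in $L^2(Q)$.

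By (7), $U_n(x_0,f)\to U(x_0,f)$. Hence $w_n=U_n(x_0,f_n)-U_n(x_0,f)$ is relatively compact in $L^2(Q)$. Now (6) gives
$$\tfrac12\|w_n(t)\|^2\le\int_0^t(f_n-f,w_n)\to0,$$
boundedly in $t$. □

Let $h$ denote the Hausdorff metric. Our hypothesis on the perturbations is of the kind used in [16].

**$H(F)$:** $F_n$ and $F$ are multifunctions on $T\times H$, with nonempty weakly compact convex values in $H$, such that:

1. they are measurable in $t$;
2. they are $h$-Lipschitz in $x$ with a common constant $k(t)$, where $k\in L^1(T)$;
3. their values are bounded by $a(t)+c(t)\|x\|$, with common $a,c\in L^2(T)$;
4. for almost all $t$ and all $x$, $h(F_n(t,x),F(t,x))\to0$.

Let $S_n$ be the set of functions $x=U_n(x_0^n,-f)$ with $f\in L^2(T,H)$ and $f(t)\in F_n(t,x(t))$ a.e. Define $S$ in the same way from $U$, $x_0$ and $F$. If $U_n=U_{\lambda_n}$, $F_n=F(\cdot,\cdot,\lambda_n)$ and $x_0^n=x_0(\lambda_n)\in C_{\lambda_n}$, then $S_n$ is the set of strong solutions of (1).

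**Theorem 5.2.** *If hypothesis $H(F)$ holds, then $S_n$ and $S$ are nonempty compact subsets of $L^2(Q)$, and $h(S_n,S)\to0$.*

*Proof.* Let $x_n\in S_n$, with selections $f_n$. By (7) and Gronwall's inequality, $x_n$ is bounded in $L^\infty(T,H)$. So along a subsequence $f_n\rightharpoonup f$ in $L^2(Q)$. By Lemma 5.1, $x_n\to x=U(x_0,-f)$. Then $\operatorname{dist}(f_n(t),F(t,x(t)))\to0$ in $L^1(T)$, and Mazur's lemma gives $f(t)\in F(t,x(t))$ a.e. Thus $x\in S$. Applied to constant sequences of problems, this argument also proves that $S$ and the $S_n$ are compact.

For the reverse approximation we use Filippov's iteration [11]. Let $x=U(x_0,-f)\in S$ and fix $n$. Put $x^0=x$ and $f^{-1}=f$. For $i\ge0$, let $f^i(t)$ be the metric projection of $f^{i-1}(t)$ on $F_n(t,x^i(t))$, and let $x^{i+1}=U_n(x_0^n,-f^i)$. Then
$$\|f^{i+1}(t)-f^i(t)\|\le k(t)\|x^{i+1}(t)-x^i(t)\|.$$
With $\varepsilon_n=\int_0^bk\,\|x^1-x\|\,dt$, (7) gives
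$$\|x^{i+2}-x^{i+1}\|_{L^\infty(T,H)}\le\varepsilon_n\|k\|_1^i/i!.$$
So the iteration converges to some $x_n\in S_n$ within distance $\varepsilon_ne^{\|k\|_1}$ of $x^1$. Started from arbitrary bounded functions $x$ and $f$, the same iteration shows that all the sets are nonempty.

As $n\to\infty$, we have $f^0\to f$ in $L^2(Q)$ by $H(F)$. So $x^1\to x$ in $L^2(Q)$, boundedly in $L^\infty(T,H)$. Hence $\varepsilon_n\to0$ and $x_n\to x$. Since $S$ is compact, the two parts of the proof give $h(S_n,S)\to0$. □

Now consider the control problems
$$J(x,v)\to\inf=m_n,\qquad x=U_n\big(x_0^n,-G_n(\cdot,x)-Bv\big),\qquad v\in\mathcal V.\tag{13}$$
Let $m$ be the value of the corresponding problem for $U$, $x_0$ and $G$.

**$H(J)$:** the data of (13) satisfy the following:

1. $G_n$ and $G$ are single-valued maps satisfying $H(F)$;
2. $\mathcal V$ is a nonempty weakly compact subset of a Banach space $Y$, and $B:Y\to L^2(Q)$ is linear and bounded;
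3. $J:L^2(Q)\times\mathcal V\to\mathbb R$ is continuous in $x$, and sequentially lower semicontinuous for strong convergence of $x$ and weak convergence of $v$.

**Theorem 5.3.** *If hypothesis $H(J)$ holds, then all these problems have solutions and $m_n\to m$. Every sequence of optimal pairs has a subsequence converging, strongly in the state and weakly in the control, to an optimal pair of the limit problem.*

*Proof.* By Theorem 5.2, (7) and Gronwall's inequality, each control $v$ has unique states $x_n[v]$ and $x[v]$. If $v_n\rightharpoonup v$, the first part of the preceding proof gives $x_n[v_n]\to x[v]$. For a fixed problem, this yields optimal pairs by the direct method.

If $v$ is optimal for the limit problem, then
$$\limsup m_n\le\lim J(x_n[v],v)=m.$$
If $v_n$ is optimal for (13) and $v_n\rightharpoonup\bar v$ along a subsequence, then along that subsequence
$$m\le J(x[\bar v],\bar v)\le\liminf m_n.$$
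Both assertions follow. □

*Remark.* Suppose that $H(\Phi)$, $H(j)$, $H_s$ and $H(J)$ hold, that $G$ and $x_0$ are fixed, and that the cost is also minimized over $\lambda\in E$. By Theorems 4.4 and 5.3, the infimum is attained by a relaxed problem in the closure of $\{U_\lambda\}$. No compactness of $E$ is needed.

## 6. EXAMPLES

**(i) Obstacle problems.** Let $\Phi=\frac1pa(t,z,\lambda)\sum_k|\xi_k|^p$, with $a$ between two fixed positive constants. Let $j$ be the indicator function of $[\psi(t,z,\lambda),\infty)$, where $\psi\le\theta$ and $\theta$ is as in $H(j)(2)$. This is the Dirichlet version of the obstacle problem in [16].

Suppose that, for each $\lambda$, $a$ is Lipschitz in $t$ uniformly in $z$, and $t\mapsto\psi(t,\cdot,\lambda)$ is Lipschitz into $W_0^{1,p}(Z)$. Then (8) holds with $\hat x=x+\psi(s)-\psi(t)$. So Theorem 4.4 applies to every sequence of such coefficients and obstacles, however fast they oscillate in space and time. Section 5 applies along the resulting subsequence.

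**(ii) Moving holes.** Let $p=2$, let $A_n\in\mathcal M$ be linear, and let $E_n\subseteq Q$ be arbitrary measurable sets. Impose $u=0$ on $E_n$ by adding the term $k1_{E_n}u$ to the equation and letting $k\to\infty$. For constant data the solutions are monotone in $k$, so by Corollary 4.5 the limit $U_n$ exists. It is a linear normalized local evolution.

Any limit of the $U_n$ is linear as well, so in (12) we have $r_s=sr_1$ and $g_s=sg_1$. The limit problem is therefore
$$\partial_tu-\operatorname{div}A(Du)+q\,u^+\mu=f.$$
Here $q=g_1/r_1$ where $r_1>0$. Where $r_1=0$ we set $q=+\infty$, which stands for the constraint $u^+=0$ with an arbitrary reaction. This is a space-time counterpart of the relaxed Dirichlet problems of [7] and [9].

**(iii) Mosco convergence at almost every instant does not determine the limit.** Let $A(\xi)=|\xi|^{p-2}\xi$, $0<t_0<b$ and $\varrho(z)=\operatorname{dist}(z,\partial Z)$. For a Lipschitz function $\Psi\ge0$ and $L>0$, consider the lower obstacle
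$$\psi(t,z)=-\varrho(z)\big(\Psi(z)+L|t-t_0|\big),$$
and put $\psi_0=-\varrho\Psi$. Fix a datum. Let $u_L$ be the solutions, and let $u$ be a limit as $L\to\infty$, given by Theorem 4.4.

The $u_L$ are uniformly bounded. So on compact subsets of $\{t\ne t_0\}$ the obstacle is eventually inactive. Hence $u$ solves the unconstrained equation on both sides of $t_0$ and has limits $u(t_0\pm)$ in $H$. We claim that
$$u(t_0+)=u(t_0-)\vee\psi_0.\tag{14}$$

The reactions are nonpositive, so $u(t_0+)\ge u(t_0-)$. For the same reason, if $0\le\phi\in C_c^\infty(Z)$ and $t>t_0$, then
$$(u_L(t),\phi)\ge(\psi_0,\phi)-C(t-t_0)^{1/p}.$$
Hence $u(t_0+)\ge\psi_0$.

Conversely, let $v\in W_0^{1,p}(Z)$ with $v\ge\psi_0$. Testing with $u_L\wedge v$ gives $\frac d{dt}\|(u_L-v)\vee0\|^2\le C$, uniformly in $L$. Therefore
$$\|(u(t_0+)-v)\vee0\|\le\|(u(t_0-)-v)\vee0\|.$$
Letting $v\to u(t_0-)\vee\psi_0$ in $H$ proves (14). In particular, the whole family converges as $L\to\infty$.

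Now take $\Psi_n(z)=n^2\operatorname{dist}(z,\{\sin nz_1\ge0\})$. For every $y\in L^\infty(Z)$,
$$y\vee(-\varrho\Psi_n)\rightharpoonup y-\tfrac12(y\wedge0).$$
Apply this to $y=u(t_0-)$, which does not depend on $n$. The reactions converge to $\frac12(y\wedge0)\,\delta_{t_0}\otimes dz$. So by Theorem 4.4 and metrizability, there are $L_n\to\infty$ such that the obstacle problems for $(\Psi_n,L_n)$ converge to
$$\partial_tu-\operatorname{div}(|Du|^{p-2}Du)+(u^+\wedge0)\,\delta_{t_0}\otimes dz=f.$$
In this problem the negative part of the state is halved at time $t_0$.

On the other hand, for each $t\ne t_0$, every function in $C_c^\infty(Z)$ eventually satisfies the constraint. So the potentials $\varphi_n(t,\cdot)$ Mosco converge to the unconstrained potential. Each $\varphi_n$ satisfies (8), but not uniformly in $n$.

Thus the uniformity in time assumed in [16] cannot be dropped without enlarging the class of limit problems. The limit trajectories may also be discontinuous, so $L^2(Q)$ cannot be replaced by $C(T,H)$ in Theorem 5.2. We do not determine here which pairs $(\mu,\gamma)$ can be reached by obstacles alone.
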